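\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{Remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lop}{\mathcal{L}}
\title{When Does a More Robust Investor Hold Less Stock?\\ Epstein--Zin Utility in the Heston Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks
\begin{document}
\maketitle

\textbf{Abstract.} We consider a robust Epstein--Zin investor with risk aversion $\gamma>1$ and elasticity of intertemporal substitution $\psi\ne1$, who consumes and trades over a finite horizon in an incomplete Heston market. Let $\rho$ be the correlation, $m$ the speed of mean reversion, $\beta$ the volatility of variance and $\lambda>0$ the risk premium per unit of variance. We prove that a stronger preference for robustness lowers the stock weight for all $\gamma>1$ and all discount rates, bequest weights, horizons and states if and only if
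\[
\rho(1-\psi)\ge0\qquad\text{and}\qquad 2m+\rho\beta\lambda\ge0 .
\]
When $\rho(1-\psi)<0$, we find the exact supremum, over discount rates, bequest weights and horizons, of the extra stock held by the more robust of two investors. It has a positive limit as the two investors become alike. Under negative correlation, no $\psi\neq1$ guarantees that robustness lowers both consumption and the stock weight. The criterion remains necessary for vanishing bequests if the interest rate and the long-run variance are allowed to vary.

\textbf{Key words:} robust control, stochastic differential utility, comparative statics, hedging demand, maximum principle, Heston model.

\section{Introduction}

That a more cautious investor buys less of a risky asset is one of the oldest results of portfolio theory. Pratt \cite{Pratt} proved it for one period in 1964, and for constant investment opportunities it can be read off the formula of Merton \cite{Merton}. Later Anderson, Hansen and Sargent \cite{AHS} described a second kind of caution, the fear that the model is wrong. In 2004 Maenhout \cite{Maenhout} gave it a homothetic form, in which an investor with risk aversion $\gamma$ and preference for robustness $a$ acts like an investor with stochastic differential utility \cite{DE} and risk aversion $\gamma+a$. See also Skiadas \cite{Skiadas}.

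Under stochastic volatility the portfolio contains a hedging demand. This demand depends on consumption, and hence on the elasticity of intertemporal substitution (EIS) $\psi$. Closed forms were found by Chacko and Viceira \cite{CV} for $\psi=1$, and by Kraft, Seifried and Steffensen \cite{KSS} when $\psi$ is tied to risk aversion. Beyond these cases, optimal strategies were constructed by Kraft, Seiferling and Seifried \cite{KSS2} for bounded coefficients, and by Xing \cite{Xing} for $\gamma,\psi>1$ in markets which include the Heston model \cite{Heston}. Recently Bayraktar and Lawless \cite{BL} and Tai \cite{Tai} treated the infinite horizon. In \cite{Xing,BL,Tai} the dependence of the portfolio on preferences is explored numerically.

Pu and Zhang \cite{PZ} solved the robust problem in the Heston model under the relation
\begin{equation}\label{tie}
\psi=2-\gamma-a+\frac{(1-\gamma-a)^2}{\gamma+a}\rho^2 .
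\end{equation}
They concluded from plots that more robust investors consume less and hold less stock. However, \eqref{tie} moves $\psi$ together with $a$: their three investors, with $a=0$, $0.1$ and $0.2$, have $\psi\approx0.63$, $0.54$ and $0.46$. This leads to our question. What does robustness do when everything else is held fixed? At most one of two such investors satisfies \eqref{tie}, so the closed form cannot give the answer.

Some general comparisons are known. The response of consumption is decided by the sign of $1-\psi$, as Flynn, Schmidt and Toda \cite{FST} proved for homothetic problems in discrete time. For portfolios, Xia \cite{Xia} extended Pratt's theorem to complete markets with deterministic coefficients. In the other direction, Gollier \cite{Gollier} showed that smooth ambiguity aversion can raise a static demand for risk. Closest to us, Liu \cite{Liu01,Liu07} found from explicit solutions for power utility that the stock weight can increase with risk aversion under stochastic volatility. We know of no earlier criterion which decides the portfolio comparison in the Heston model with consumption and a general EIS.

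Our first contribution is such a criterion for $\gamma>1$, $\psi\neq1$ and $|\rho|<1$ (Theorem \ref{iff}). In a given market, and for a given $\psi$, robustness lowers the stock weight for all choices of the remaining parameters exactly when $\rho(1-\psi)\ge0$ and $2m+\rho\beta\lambda\ge0$. Failure of the second inequality produces Liu's effect, which needs no consumption. Failure of the first produces a different effect. It is caused by consumption, and it occurs however fast the mean reversion and however weak the nonzero correlation. The case $\rho<0$, $\psi<1$ plotted in \cite{PZ} is of this kind.

Our second contribution is the exact size of this effect. If $\rho(1-\psi)<0$, then for suitable discount rates, bequest weights and horizons one investor holds almost the full long-run hedge while the other holds almost none, however close their levels of robustness are (Theorem \ref{size}). This tells us precisely which pairs of investors are always ordered. The same size is reached with vanishing bequests in suitable parameter ranges (Theorem \ref{nobequest}).

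As in \cite{Xia}, we compare policies through parabolic equations which they satisfy. Here these equations are coupled to consumption, and the coupling can be signed because the consumption-wealth ratio turns out to be log-concave in the variance. We also use the linearizing transformation of Zariphopoulou \cite{Z}. Our existence and verification results are only tools, included so that no parameter restriction is inherited from earlier work.

Section 2 contains the maximum principle. Section 3 describes the market and constructs the robust decisions. Section 4 compares investors and ends with numerical values.

\section{Maximum principle}

Our equations degenerate at zero variance and have unbounded coefficients, so we begin with a suitable maximum principle. Fix $\nu,\beta>0$ and set
\[
\A_j=\tfrac12\beta^2y\,\partial_{yy}+\big(\nu+\tfrac j2\beta^2\big)\partial_y,\qquad j=0,1,2 .
\]
Note that $\partial_y\A_0=\A_1\partial_y$ and $\partial_y\A_1=\A_2\partial_y$. For a function $D(\tau,y)$ in $C^{1,2}([0,T]\times(0,\infty))$ and a constant $K$, consider the following conditions.

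(A1)~~$D(0,\cdot)\le0$, and wherever $D>0$,
\begin{equation}\label{ineq}
D_\tau\le\A_jD+Ky|D_y|+K(1+y)D .
\end{equation}

(A2)~~$|D_y|\le K$ if $j=0$; \ $D\le K$ if $j=1$; \ $D\le K(1+1/y)$ if $j=2$.

\begin{lemma}\label{mp}
Under (A1) and (A2), $D\le0$. If in addition \eqref{ineq} holds strictly at every zero of $D$ with $\tau>0$, then $D<0$ for $\tau>0$.
\end{lemma}

\begin{proof}
Step 1: A barrier. Choose $\alpha\in(0,1)$ with $(1-\alpha)\beta^2<2\nu$. Put $\omega_0=-y^\alpha$ and $\omega_j=y^{\alpha-j}$ for $j=1,2$. Then
\[
\A_j\omega_j=\big(\nu-\tfrac12(1-\alpha)\beta^2\big)\omega_j'<0 .
\]
For $0\le\tau\le1/M$ let $E=e^{(1+M\tau)y}$ and $\Psi=e^{M\tau}(2E+\omega_j)$. Since $y^\alpha\le E$, we have $\Psi\ge\frac12e^{M\tau}(E+|\omega_j|)$, and so
\[
\Psi_\tau\ge\tfrac M2e^{M\tau}\big((1+y)E+|\omega_j|\big).
\]
On the other hand, $1+M\tau\le2$, $y|\omega_j'|\le2|\omega_j|$ and $y|\omega_j|\le2E+|\omega_j|$. Hence
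\[
\A_j\Psi+Ky|\Psi_y|+K(1+y)\Psi\le K'e^{M\tau}\big((1+y)E+|\omega_j|\big),
\]
with $K'$ independent of $M$. We fix $M>2K'$, so that $\Psi$ satisfies the strict reverse of \eqref{ineq}.

Step 2: Comparison. Suppose that $\vartheta=\sup D/\Psi>0$, the supremum being over $\tau\le\min(T,1/M)$. By (A2), $D^+/\Psi\to0$ uniformly as $y\to\infty$, and also as $y\to0$ if $j=1,2$. If $j=0$, then $D$ extends continuously to $y=0$, and the supremum is not attained there because $\partial_y(D-\vartheta\Psi)\to+\infty$. Thus it is attained at a point with $\tau,y>0$. At this point
\[
D=\vartheta\Psi,\quad D_y=\vartheta\Psi_y,\quad D_{yy}\le\vartheta\Psi_{yy},\quad D_\tau\ge\vartheta\Psi_\tau,
\]
and \eqref{ineq} contradicts Step 1. Repeating the argument on successive intervals gives $D\le0$. Finally, at a zero of $D$ with $\tau>0$ we have $D_\tau\ge0$, $D_y=0$ and $D_{yy}\le0$, so \eqref{ineq} cannot be strict there.
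\end{proof}

The case $j=0$, applied to a difference, gives the following comparison principle.

\begin{lemma}\label{cp}
Let $G$ be locally Lipschitz and $F$ nonincreasing. Let $\underline u$ and $\overline u$ be a classical subsolution and supersolution of $u_\tau=\A_0u+yG(u_y)+F(u)$ on $[0,T]\times(0,\infty)$, both with bounded $y$-derivative. If $\underline u\le\overline u$ at $\tau=0$, then $\underline u\le\overline u$ everywhere.
\end{lemma}

\section{The market and the robust investor}

In this section we state the problem of \cite{PZ} and solve it without \eqref{tie}. The letter $K$ denotes a constant which may change from line to line.

\subsection{The Heston market}

Let $\mathbf B$ be a two-dimensional Brownian motion under $\mathbb P$, with its augmented filtration, and put $e_1=(1,0)^\top$ and $e_\rho=(\rho,\sqrt{1-\rho^2})^\top$. The bond pays interest $r$. The stock price $P$ and its variance $Y$ satisfy
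\[
\frac{dP_s}{P_s}=(r+\lambda Y_s)ds+\sqrt{Y_s}\,e_1^\top d\mathbf B_s,\qquad
dY_s=(\nu-mY_s)ds+\beta\sqrt{Y_s}\,e_\rho^\top d\mathbf B_s,\quad Y_t=y>0 .
\]
A strategy on $[t,T]$ consists of a consumption-wealth ratio $\hat c>0$ and a bounded stock weight $\pi$. Both are progressively measurable, and $\int_t^T(\hat c_s+\hat c_s^{1-1/\psi})ds<\infty$ a.s. Wealth follows
\[
dX_s=X_s\big[(r+\pi_s\lambda Y_s-\hat c_s)ds+\pi_s\sqrt{Y_s}\,e_1^\top d\mathbf B_s\big],\qquad X_t=x>0 .
\]
With $\theta=(1-\gamma)/(1-1/\psi)$, the aggregator and the bequest utility are
\[
f(c,I)=\delta\theta I\Big[\Big(\frac{c}{((1-\gamma)I)^{1/(1-\gamma)}}\Big)^{1-1/\psi}-1\Big],\qquad
\Phi(x)=\epsilon\frac{x^{1-\gamma}}{1-\gamma}.
\]
Throughout the paper we assume
\begin{equation}\label{standing}
r,\nu,m,\beta,\lambda>0,\quad|\rho|<1,\qquad\gamma>1,\quad0<\psi\ne1,\quad\delta,\epsilon>0 .
\end{equation}
We call $(r,\nu,m,\beta,\lambda,\rho)$ the market. The Feller condition is not required.

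We need one standard estimate. Suppose that under an equivalent measure the drift of $Y$ is at most $\nu+KY$. Then for each $K'>0$ there is $s_0>0$ such that, under this measure,
\begin{equation}\label{moment}
\mathbb E_s\Big[\sup_{s\le s'\le(s+s_0)\wedge T}e^{K'Y_{s'}}\Big]<\infty\quad\text{a.s. for every }s .
\end{equation}
Indeed, let $\varphi'=-K\varphi-\frac12\beta^2\varphi^2$ with $\varphi(s)=3K'$. Then $\exp(\varphi Y-\nu\int_s^\cdot\varphi)$ is a positive local supermartingale, and $\varphi\ge2K'$ for a time $s_0$ independent of $s$. The maximal inequality gives \eqref{moment}. By Novikov's criterion on short intervals, it follows that $\mathcal E(\int\sqrt Y\xi^\top d\mathbf B)$ is a martingale whenever $\xi$ is bounded.

\subsection{The robust problem}

A distortion is a bounded progressively measurable process $v=(v_1,v_2)$. It replaces $\mathbb P$ by the measure $\mathbb Q$ with density
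\[
\mathcal E\Big(\int_t^\cdot\sqrt Y\xi^\top d\mathbf B\Big)_T,\qquad\xi=v_1\pi e_1+v_2\beta e_\rho .
\]
This is the distortion of \cite{PZ}, with its first component multiplied by wealth. As in \cite{Maenhout,PZ}, it is penalized at the rate $Y|\xi|^2/(2\eta)$, where
\[
\eta_s=\frac{a}{(1-\gamma)w(s,X_s,Y_s)}
\]
and $w<0$ is the value function. The constant $a\ge0$ is the preference for robustness. For $a=0$ we allow only $v=0$ and omit all terms containing $1/a$.

\begin{definition}
A utility process for $(\hat c,\pi;v)$ is a negative continuous adapted process $I$ such that $I_T=\Phi(X_T)$, the process
\[
I+\int_t^\cdot\Big(f(\hat c_sX_s,I_s)+\frac{Y_s|\xi_s|^2}{2\eta_s}\Big)ds
\]
is a local $\mathbb Q$-martingale, and $|I_s|\le X_s^{1-\gamma}e^{K(1+Y_s)}$ for some constant $K$. Controls which have a utility process are called admissible.
\end{definition}

This is the utility recursion in its BSDE form, with a growth bound in place of integrability hypotheses. The problem is
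\[
{\bf(P)}\qquad\max_{(\hat c,\pi)}\ \min_v\ I_t
\]
over admissible controls, and we look for a saddle point with value $w(t,x,y)$.

\subsection{Robust decisions for a general EIS}

Set
\[
R=\gamma+a,\quad q=1-\frac1R,\quad\kappa=m+q\rho\beta\lambda,\quad b=(R-1)(1-q\rho^2)>0,
\]
and also $\sigma=1-\psi$ and $\delta_0=\psi\delta+\sigma r$. Relation \eqref{tie} reads $\sigma=b$. Define
\begin{equation}\label{Q}
\begin{aligned}
Q(p)&=\max_{\pi\in\mathbb R}\Big\{\lambda\pi-\frac{\pi^2}2-mp-\frac{R-1}2|\pi e_1+\beta pe_\rho|^2\Big\}\\
&=\frac{(\lambda-(R-1)\rho\beta p)^2}{2R}-mp-\frac{R-1}2\beta^2p^2
=\frac{\lambda^2}{2R}-\kappa p-\frac b2\beta^2p^2 .
\end{aligned}
\end{equation}
The positive root of $Q$ is
\begin{equation}\label{pbar}
\bar p=\frac{\lambda^2}{R(\kappa+d)},\qquad d=\sqrt{\kappa^2+b\beta^2\lambda^2/R}>|\kappa| .
\end{equation}
We have $Q\ge0$ on $[0,\bar p]$, and we write $K_0=\max_{[0,\bar p]}|Q'|$. With $\tau=T-t$, we seek the value function in the form
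\begin{equation}\label{w}
w(t,x,y)=\frac{(xe^{u(\tau,y)})^{1-\gamma}}{1-\gamma},
\end{equation}
where
\begin{equation}\label{pde}
u_\tau=\A_0u+yQ(u_y)+F(u),\qquad F(u)=\frac{\delta_0-\delta^\psi e^{\sigma u}}\sigma,\qquad u(0,\cdot)=u_0:=\frac{\log\epsilon}{1-\gamma}.
\end{equation}
The candidate consumption-wealth ratio and stock weight are
\begin{equation}\label{policy}
C=\delta^\psi e^{\sigma u}=-F'(u),\qquad\pi^*=\frac\lambda R-q\rho\beta p,\qquad\text{where }p=u_y .
\end{equation}
Differentiating \eqref{pde} gives the equation on which the paper rests:
\begin{equation}\label{peq}
p_\tau=\Lop p+Q(p)-Cp,\qquad p(0,\cdot)=0,\qquad\Lop:=\A_1+yQ'(p)\partial_y .
\end{equation}

\begin{prop}\label{exist}
Equation \eqref{pde} has a unique smooth solution on $[0,\infty)\times(0,\infty)$ with bounded $u_y$. It satisfies $0\le p\le\bar p$ and, on bounded time intervals,
\begin{equation}\label{growth}
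|u|+|u_\tau|+C+y|p_y|\le K(1+y).
\end{equation}
\end{prop}

\begin{proof}
Uniqueness follows from Lemma \ref{cp}. Fix a smooth convex function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi'=1$ on $[2,\infty)$.

Step 1: Approximation. Consider \eqref{pde} for $y\in[1/n,n]$, with $u_y=0$ at both ends. For $\omega=e^{-bu}$ it becomes
\begin{equation}\label{linear}
\omega_\tau=\A_0\omega-\kappa y\omega_y-b\big(yQ(0)+F(u)\big)\omega ,
\end{equation}
which is semilinear and uniformly parabolic. A smooth Neumann problem of this kind with constant initial value has a solution, $C^{1,2}$ up to the boundary, between any ordered subsolution and supersolution \cite[Chapter 2]{Pao}, \cite[Chapter IV]{LSU}. In terms of $u$ we can take
\[
u_0-K\tau\qquad\text{and}\qquad u_0+K\tau+\bar p\chi(y)
\]
with $K$ independent of $n$, because $F$ decreases, $Q(0)>0$ and $Q(\bar p)=0$. Call the solution $u^n$.

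Step 2: Uniform bounds. The derivative $u^n_y$ solves \eqref{peq} and vanishes on the parabolic boundary. The constants $0$ and $\bar p$ are a subsolution and a supersolution, so $0\le u_y^n\le\bar p$.

A difference quotient $E$ of $u^n$ in time solves a linear Neumann problem $E_\tau=\A_0E+yb_1E_y-b_0E$, with $|b_1|\le K_0$ and $b_0\ge0$. As the increment tends to zero, its initial value tends uniformly to $F(u_0)+yQ(0)$. Comparison with $\pm Ke^{K\tau}(1+\chi)$ gives $|u^n_\tau|\le K(1+y)$ on bounded time intervals, uniformly in $n$.

Step 3: The limit. By interior parabolic estimates for \eqref{linear}, which hold up to $\tau=0$ \cite[Chapter IV]{LSU}, a subsequence converges locally with all derivatives. The limit $u$ solves \eqref{pde} and inherits the bounds above. Integrate \eqref{pde} over $[y,y+1]$. Integration by parts gives $|\int_y^{y+1}zp_y(\tau,z)dz|\le K(1+y)$, and therefore $\int_y^{y+1}C\,dz\le K(1+y)$. Since $|\partial_y\log C|\le|\sigma|\bar p$, we get $C\le K(1+y)$. The bound on $yp_y$ now follows from \eqref{pde}.
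\end{proof}

\begin{prop}\label{verify}
Let $w$ be given by \eqref{w}. Evaluate $C$, $\pi^*$ and $v^*=-a(1,p)$ at $(T-s,Y_s)$. Then:

(i) $w(s,X_s,Y_s)$ is a utility process for $(C,\pi^*;v^*)$;

(ii) every utility process for $(\hat c,\pi;v^*)$ satisfies $I_t\le w(t,x,y)$, with equality a.s. only if $(\hat c,\pi)=(C,\pi^*)$ a.e.;

(iii) every utility process for $(C,\pi^*;v)$ satisfies $I_t\ge w(t,x,y)$.
\end{prop}

\begin{proof}
Step 1: The drift of $w$. The process $Y$ spends no Lebesgue time at zero. It\^o's formula therefore applies to $u$: use it for $u(\cdot,\cdot+1/n)$ and pass to the limit by \eqref{growth} and $0\le p\le\bar p$. Write $w_s=w(s,X_s,Y_s)$ and $h=\pi e_1+\beta pe_\rho$. With the $\mathbb Q$-Brownian motion $\mathbf B^{\mathbb Q}$,
\[
dw_s+\Big(f(\hat cX,w_s)+\frac{Y|\xi|^2}{2\eta}\Big)ds=(1-\gamma)w_s\big(\mathcal H\,ds+\sqrt Yh^\top d\mathbf B^{\mathbb Q}\big),
\]
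where, by \eqref{Q} and \eqref{pde},
\[
\mathcal H=\Big[r-\hat c+\delta\frac{(\hat ce^{-u})^{1-1/\psi}-1}{1-1/\psi}-F(u)\Big]-\frac R2Y(\pi-\pi^*)^2+\frac Y{2a}|\xi+ah|^2 .
\]
The bracket is nonpositive and vanishes only at $\hat c=C$. Moreover, $v^*$ gives $\xi=-ah$ for every $\pi$. This proves (i), and shows that $\mathcal H\le0$ in case (ii) and $\mathcal H\ge0$ in case (iii).

Step 2: Comparison. Let $\Gamma_s=I_s/w_s$, so that $\Gamma_T=1$ and $0<\Gamma\le e^{K(1+Y)}$. Change measure by $\mathcal E((1-\gamma)\int\sqrt Yh^\top d\mathbf B^{\mathbb Q})$, which is allowed since $h$ and $\xi$ are bounded. Under the new measure $\Gamma$ has drift $k(\Gamma-1)+(\gamma-1)\mathcal H\Gamma$, where
\[
k=\delta(\hat ce^{-u})^{1-1/\psi}\,\Gamma\,\frac{\theta(1-\Gamma^{-1/\theta})}{\Gamma-1}-\frac{\gamma-1}{2a}Y|\xi|^2 .
\]
The first fraction, read as $1$ at $\Gamma=1$, is positive and continuous for either sign of $\theta$. So $k$ is pathwise integrable and $k\ge-KY$.

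In case (ii), $(\Gamma-1)\exp(-\int_s^\cdot k)$ is a local supermartingale, dominated by $\exp(K(1+\sup Y))$. By \eqref{moment}, $\Gamma_{s'}\ge1$ implies $\Gamma_s\ge1$ whenever $0\le s'-s\le s_0$. Backward induction gives $\Gamma\ge1$, that is, $I\le w$. If $\Gamma_t=1$, the nonnegative local supermartingale started at $t$ vanishes, which forces $\mathcal H=0$ a.e. In case (iii) the inequalities are reversed.
\end{proof}

\begin{Remark}
Equation \eqref{pde} contains $\gamma$ and $a$ only through $R$ and $u_0$, in agreement with \cite{Maenhout}. The results below therefore also compare levels of risk aversion, provided that $\epsilon^{1/(1-\gamma)}$ is held fixed.
\end{Remark}

\section{Application: comparing robust investors}

We now take two investors who differ only in their preferences for robustness, $0\le a_1<a_2$. A subscript $i=1,2$ indicates the investor, and $\pi_i(\tau,y)$ is the optimal stock weight when the remaining horizon is $\tau$. Both investors end with the consumption-wealth ratio
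\[
C_0=\delta^\psi\epsilon^{\sigma/(1-\gamma)},
\]
which ranges over $(0,\infty)$ as $\epsilon$ does. By \eqref{policy}, the stock weight always lies between the myopic weight $\lambda/R$ and
\begin{equation}\label{pibar}
\bar\pi=\frac\lambda R-q\rho\beta\bar p=\frac\lambda R\cdot\frac{m+d}{\kappa+d}>0 ,
\end{equation}
the long-run weight of an investor who does not consume (see \cite{GR}). The two conditions of our criterion are

(H1)~~$\rho(1-\psi)\ge0$,

(H2)~~$2m+\rho\beta\lambda\ge0$.

\subsection{When robustness lowers the stock weight}

The vector $\pi e_1+\beta pe_\rho$ is nonzero at the maximizer in \eqref{Q}, because $|\rho|<1$ and $\lambda>0$. Hence
\begin{equation}\label{order}
Q_2<Q_1\qquad\text{and}\qquad\bar p_2<\bar p_1 .
\end{equation}
Part (i) of the next proposition is the sign rule of \cite{FST} in our model. Part (ii) is the log-concavity mentioned in the introduction.

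\begin{prop}\label{shape}
For all $\tau,y>0$:

(i) $C_2<C_1$ if $\psi<1$, and $C_2>C_1$ if $\psi>1$;

(ii) $p>0$ and $\partial_{yy}\log C=\sigma p_y<0$. In particular, $\partial_y\pi^*$ has the sign of $\rho(1-\psi)$.
\end{prop}

\begin{proof}
By \eqref{order}, $u_2$ is a strict subsolution of the equation for $u_1$. Lemma \ref{mp} gives $u_2<u_1$, which is (i).

Since $Q(0)>0$, the last assertion of Lemma \ref{mp}, applied to $-p$, gives $p>0$. Differentiate \eqref{peq} and use $C_y=\sigma Cp$. The function $D=\sigma p_y$ vanishes at $\tau=0$ and solves
\[
D_\tau=\A_2D+yQ'(p)D_y+\big(2Q'(p)+yQ''p_y-C\big)D-\sigma^2Cp^2 .
\]
By \eqref{growth}, the coefficient of $D$ is at most $K(1+y)$, and $D\le K(1+1/y)$. Lemma \ref{mp} with $j=2$ gives $D<0$.
\end{proof}

\begin{theorem}\label{mono}
Assume \eqref{standing}, (H1) and (H2). Then $\pi_2(\tau,y)<\pi_1(\tau,y)$ for all $\tau\ge0$ and $y>0$.
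\end{theorem}

\begin{proof}
If $\rho=0$, then $\pi_i=\lambda/R_i$. The other cases are treated in three steps.

Step 1: A comparison identity. For constants $z_i$ and $k_i>0$, put $Z_i=z_i+k_ip_i$ and $G_i(Z)=k_iQ_i((Z-z_i)/k_i)$. By \eqref{peq},
\[
\partial_\tau Z_i=\A_1Z_i+yG_i'(Z_i)\partial_yZ_i+G_i(Z_i)-C_i(Z_i-z_i).
\]
As $G_2$ is quadratic, the bounded function $D=Z_2-Z_1$ satisfies
\[
D_\tau=\A_1D+yG_2'(Z_2)D_y+VD+E,\qquad D(0,\cdot)=z_2-z_1,
\]
where
\begin{align*}
V&=yG_2''\,\partial_yZ_1+G_2'\big(\tfrac12(Z_1+Z_2)\big)-C_2,\\
E&=(G_2-G_1)(Z_1)+y(G_2'-G_1')(Z_1)\,\partial_yZ_1+\big[C_1(Z_1-z_1)-C_2(Z_1-z_2)\big].
\end{align*}
By \eqref{growth}, $V\le K(1+y)$. So Lemma \ref{mp} with $j=1$ applies to $D$ if $E\le0$ and $z_2\le z_1$, and to $-D$ if both inequalities are reversed.

Step 2: The case $\rho>0$, $\psi<1$. Take $z_i=0$ and $k_i=R_i-1$. Then $\lambda-\rho\beta Z_i=R_i\pi_i>0$ and
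\[
G_i(Z)=\frac{q_i}2(\lambda-\rho\beta Z)^2-mZ-\frac12\beta^2Z^2 .
\]
Therefore
\[
E=(q_2-q_1)\Big[\frac12(R_1\pi_1)^2-\rho\beta yR_1\pi_1\,\partial_yZ_1\Big]+(C_1-C_2)Z_1 .
\]
Proposition \ref{shape} gives $\partial_yZ_1\le0$ and $C_2\le C_1$, so $E\ge0$. Thus $Z_2\ge Z_1$, which means $R_2\pi_2\le R_1\pi_1$. Hence $\pi_2<\pi_1$.

Step 3: The case $\rho<0$, $\psi>1$. Put $\ell=-\rho\beta\in(0,\beta)$, and take $z_i=\lambda/R_i$ and $k_i=q_i\ell$. Now $Z_i=\pi_i$ and
\[
G_i(\pi)=\frac{(R_i-1)\ell}2\pi^2-m\Big(\pi-\frac\lambda{R_i}\Big)-\frac{\beta^2}{2\ell R_i}(R_i\pi-\lambda)^2 .
\]
Subtracting, we obtain
\[
(G_2-G_1)(\pi)=-(R_2-R_1)\Big[\frac{\beta^2-\ell^2}{2\ell}\Big(\pi^2-\frac{\lambda^2}{R_1R_2}\Big)+\frac{\lambda(2m+\rho\beta\lambda)}{2R_1R_2}\Big].
\]
By (H2), this function is negative and decreasing for $\pi\ge\lambda/R_1$, a range which contains $\pi_1$. Proposition \ref{shape} gives $\partial_y\pi_1\ge0$ and $C_2\ge C_1$, and we have $z_2<z_1\le\pi_1$. So the first term of $E$ is negative and the other two are nonpositive. Lemma \ref{mp} yields $\pi_2<\pi_1$.
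\end{proof}

\subsection{When robustness raises the stock weight}

The term $-Cp$ in \eqref{peq} shows that consumption damps the hedging demand. Our first lemma makes this precise. For $c\ge0$, let $p^{(c)}$ be the positive root of $Q(p)=cp$. It decreases strictly and continuously from $\bar p$ to $0$ as $c$ goes from $0$ to $\infty$.

\begin{lemma}\label{local}
Given $c,y_0,\alpha>0$, there are $S,n>0$, independent of $r,\delta,\epsilon,\psi$ and of $T\ge S$, with the following property. Let $W=[T-S,T]\times(0,n]$. If $C\le c$ on $W$, then $p(T,y_0)\ge p^{(c)}-\alpha$. If $C\ge c$ on $W$, then $p(T,y_0)\le p^{(c)}+\alpha$.
\end{lemma}

\begin{proof}
Let $A^-$ and $A^+$ solve $A'=Q(A)-cA$, starting from $0$ and $\bar p$ respectively. Both stay in $[0,\bar p]$ and converge to $p^{(c)}$. Choose $S$ with $|A^\pm(S)-p^{(c)}|\le\alpha/2$. Put $s=\tau-T+S$ and
\[
\Psi=\bar pe^{Ks}(1+y)/n,\qquad K=\nu+\tfrac12\beta^2+2K_0,
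\]
so that $\Psi_\tau\ge\Lop\Psi+K_0\Psi$. Let $D=A^-(s)-p-\Psi$ in the first case and $D=p-A^+(s)-\Psi$ in the second. Then $D\le0$ at $s=0$, and $D>0$ is possible only for $y<n$. Where $D>0$ we have $Cp\le cA^-$ in the first case and $Cp\ge cA^+$ in the second. In both cases \eqref{peq} gives $D_\tau\le\Lop D+K_0D$ there, so $D\le0$ by Lemma \ref{mp}. It remains to choose $n$ with $\bar pe^{KS}(1+y_0)/n\le\alpha/2$.
\end{proof}

We call a set $W$ of this form, with $S$ and $n$ fixed, a window. To estimate $C$ on windows, let $A'=Q(A)$ with $A(0)=0$, and set
\[
\Lambda(s,y)=\delta_0s+\sigma\nu\int_0^sA(s')ds'+\sigma A(s)y,\qquad\mu=\delta_0+\sigma\nu\bar p .
\]
As $s\to\infty$ we have $A(s)\uparrow\bar p$ and $\Lambda(s,0)/s\to\mu$.

\begin{lemma}\label{bounds}
Let $\tau_0,s\ge0$ and $c>0$.

(i) For $\tau>0$, \ $C(\tau,y)\le1/\tau+\delta_0^++\sigma^+(\nu\bar p+y\max Q)$.

(ii) If $C(\tau_0,\cdot)\le c$, then $C(\tau_0+s,y)\le ce^{\Lambda(s,y)}$.

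(iii) Suppose $C(\tau_0,\cdot)\ge c$, and put $k_z(s)=\big(e^{-zs}/c+(1-e^{-zs})/z\big)^{-1}$. If $\sigma>0$, then $C(\tau_0+s,y)\ge k_{\delta_0}(s)$. If $\sigma<0<\mu$, then $C(\tau_0+s,y)\ge e^{\sigma\bar py}k_\mu(s)$.

(iv) If $C(\tau_0,\cdot)\ge c$ and $\sigma>0$, then for every $\bar c>0$,
\[
C(\tau_0+s,y)\ge2^{-\sigma/b}\min\big\{\bar ce^{-(\bar c-\delta_0)^+s},\ ce^{\Lambda(s,y)-\bar cs}\big\}.
\]
\end{lemma}

\begin{proof}
The function $L=\log C$ solves
\begin{equation}\label{Leq}
L_\tau=\A_0L+\sigma yQ(L_y/\sigma)+\delta_0-e^L,
\end{equation}
and $\Lambda$ solves the same equation without its last term.

For (i), $L_{yy}\le0$ gives $L_\tau\le M-e^L$, with $M=\delta_0^++\sigma^+(\nu\bar p+y\max Q)$. For fixed $y$, the function $\log(M+1/\tau)$ satisfies the reverse differential inequality and is infinite at $\tau=0$.

The other parts follow from Lemma \ref{cp}. For (ii), $\log c+\Lambda$ is a supersolution of \eqref{Leq}. For (iii), we have $k_z'=k_z(z-k_z)$ and $k_z(0)=c$. Since $Q(0)>0$ and $Q(\bar p)=0$, the logarithms of the two lower bounds are subsolutions.

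For (iv), replace $e^L$ in \eqref{Leq} by the constant $\bar c$. The modified equation has the subsolutions
\[
L^1=\log\bar c-(\bar c-\delta_0)^+s,\qquad L^2=\log c+\Lambda-\bar cs .
\]
As in \eqref{linear}, it is linear in $e^{-bL/\sigma}$. Hence
\[
\underline L=-\frac\sigma b\log\big(e^{-bL^1/\sigma}+e^{-bL^2/\sigma}\big)
\]
is also a subsolution. It has bounded $y$-derivative, and $0\le\min(L^1,L^2)-\underline L\le\frac\sigma b\log2$. In particular $e^{\underline L}\le\bar c$, so $\underline L$ is a subsolution of \eqref{Leq} itself, and it starts below $\log c$.
\end{proof}

The idea of the next proof is as follows. A small consumption-wealth ratio grows with the horizon at the exponential rate $\mu$, and $\mu$ depends on $a$. Over a long horizon, any difference between the two rates can leave one investor consuming fast while the other hardly consumes. Only the latter hedges. Define
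\begin{equation}\label{Delta}
\Delta=\begin{cases}\bar\pi_2-\lambda/R_1,&\rho<0,\\ \lambda/R_2-\bar\pi_1,&\rho>0.\end{cases}
\end{equation}
As $a_2\downarrow a_1$, $\Delta$ tends to $q_1|\rho|\beta\bar p_1>0$, the size of the whole long-run hedge.

\begin{theorem}\label{size}
Assume \eqref{standing} and $\rho(1-\psi)<0$. Fix the market, $\psi$, $\gamma$, $a_1<a_2$ and $y>0$. Then
\begin{equation}\label{sup}
\sup_{\delta,\epsilon,T>0}\big[\pi_2(T,y)-\pi_1(T,y)\big]=\Delta .
\end{equation}
If $\rho<0$ and $\psi<1$, the discount rate need not be adjusted to obtain a reversal: for each $\delta>0$ and all $a_2>a_1$ close enough to $a_1$, there are $\epsilon$ and $T$ with $\pi_2(T,y)>\pi_1(T,y)$.
\end{theorem}

\begin{proof}
The supremum is at most $\Delta$, because $\pi_i$ lies between $\lambda/R_i$ and $\bar\pi_i$. By \eqref{order}, $\mu_1\ne\mu_2$. Given $\delta$, we put $\hat\mu=(\mu_1+\mu_2)/2$, choose $\epsilon$ so that $C_0=e^{-\hat\mu T}$, and let $T\to\infty$.

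Step 1: The case $\rho<0$, $\sigma>0$. Here $0<\mu_2<\hat\mu<\mu_1$. By Lemma \ref{bounds}(ii), $C_2\to0$ uniformly on every window. Lemma \ref{local} then gives $p_2(T,y)\to\bar p_2$.

For the first investor, choose $\bar c\in(0,\delta_0)$ and $\zeta\in(0,1)$ with $\zeta(\mu_1-\bar c)>\hat\mu$. Uniformly in $y'>0$,
\[
C_0e^{\Lambda_1(\zeta T,y')-\bar c\zeta T}\ge\exp\big\{T\big(\zeta(\mu_1-\bar c)-\hat\mu+o(1)\big)\big\}\longrightarrow\infty .
\]
So Lemma \ref{bounds}(iv) gives $C_1(\zeta T,\cdot)\ge2^{-\sigma/b_1}\bar c$ for large $T$. By Lemma \ref{bounds}(iii) with $\tau_0=\zeta T$, on every window we eventually have $C_1\ge\delta_0/2$. Lemma \ref{local} now yields
\[
\liminf_{T\to\infty}\big[\pi_2(T,y)-\pi_1(T,y)\big]\ge\Delta-q_1|\rho|\beta p_1^{(\delta_0/2)} .
\]
Letting $\delta\to\infty$ proves \eqref{sup}. If instead $\delta$ is fixed and $a_2\downarrow a_1$, the right side tends to $q_1|\rho|\beta(\bar p_1-p_1^{(\delta_0/2)})>0$. This proves the last assertion.

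Step 2: The case $\rho>0$, $\sigma<0$. Now $\mu_1<\hat\mu<\mu_2$. Given $\alpha>0$, choose $c$ with $p_2^{(c)}\le\alpha$, and take $S,n$ from Lemma \ref{local} for the second investor. As these do not depend on $\delta$, we can fix $\delta$ so large that $\frac12\mu_2e^{\sigma\bar p_2n}\ge c$. On the corresponding window, Lemma \ref{bounds}(iii) gives, for large $T$,
\[
C_2\ge\frac{e^{\sigma\bar p_2n}}{e^{\hat\mu T-\mu_2(T-S)}+1/\mu_2}\ge c .
\]
Hence $p_2(T,y)\le2\alpha$. By Lemma \ref{bounds}(ii), $C_1\to0$ uniformly on every window, so $p_1(T,y)\to\bar p_1$. The supremum is thus at least $\Delta-2q_2\rho\beta\alpha$, and $\alpha$ is arbitrary.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{iff}
Fix a market and an EIS $\psi$ as in \eqref{standing}. The following are equivalent.

(i) For all $\gamma>1$ and $\delta,\epsilon,T,y>0$, the optimal stock weight is nonincreasing in $a\ge0$.

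(ii) For all such parameters it is strictly decreasing in $a\ge0$.

(iii) $\rho(1-\psi)\ge0$ and $2m+\rho\beta\lambda\ge0$.

\noindent Moreover, the stock weight and the consumption-wealth ratio both decrease in $a$ for all such parameters if and only if $\psi<1$ and $\rho\ge0$.
\end{theorem}

\begin{proof}
Theorem \ref{mono} shows that (iii) implies (ii), and (ii) clearly implies (i). If (H1) fails, then (i) fails by Theorem \ref{size}.

Suppose that (H1) holds and (H2) fails, so that $\rho<0$ and $\psi>1$. By \eqref{pbar}, $\bar p$ is smooth in $R$ near $R=1$, where it equals $\lambda^2/(2m)$. Hence
\[
\frac{d\bar\pi}{dR}\Big|_{R=1}=-\frac\lambda{2m}(2m+\rho\beta\lambda)>0,
\]
and we can choose $1<R_1<R_2$ with $\bar\pi_1<\bar\pi_2$. Take $\delta$ so small that $\delta_0\le0$. Lemma \ref{bounds}(i) gives $C_i\le1/\tau$. By Lemma \ref{local}, $\pi_i(T,y)\to\bar\pi_i$ as $T\to\infty$, uniformly in $\epsilon$. So (i) fails again.

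The last assertion follows from the equivalence and Proposition \ref{shape}(i).
\end{proof}

\subsection{Vanishing bequests}

The proof of Theorem \ref{size} uses large bequests, whereas the Heston investor of \cite{PZ} leaves none. The number $1/C_0$ is the bequest measured in years of final consumption, so a vanishing bequest means $C_0\to\infty$. This is $\epsilon\to0$ if $\psi<1$, and $\epsilon\to\infty$ if $\psi>1$. Under \eqref{tie}, the equation for $1/C$ is linear and gives
\[
\frac1{C(\tau,y)}=\frac{e^{-\Lambda(\tau,y)}}{C_0}+\int_0^\tau e^{-\Lambda(s,y)}ds,
\]
whose limit is the solution of \cite{PZ}. The next theorem provides reversals which are uniform as $C_0\to\infty$.

\begin{theorem}\label{nobequest}
Assume \eqref{standing}. Fix $m,\beta,\lambda,\rho,\gamma$, $a_1<a_2$ and $\alpha>0$.

(i) Let $\rho<0$. Whenever $\psi<1$ and $\psi\delta+(1-\psi)(r+\nu)$ is small enough, there are $T,y>0$ such that $\pi_2(T,y)-\pi_1(T,y)\ge\Delta-\alpha$ for all $C_0\ge1$.

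(ii) Let $\rho>0$, and fix $\psi>1$ and $r,y>0$. For every large enough $\nu$ there are $\delta,T>0$ such that the same inequality holds for all large $C_0$.
\end{theorem}

\begin{proof}
Step 1: Proof of (i). Take any sequence of parameters with $\psi<1$, $C_0\ge1$ and $\delta_0+\sigma\nu=e^{-N}$, where $N\to\infty$. Put $T=e^N$. For either investor define
\[
\phi_N(\zeta)=\frac1N\log C(T,\zeta N/\sigma),\qquad\zeta>0 .
\]
This function is concave by Proposition \ref{shape}, and $\phi_N'(\zeta)=p(T,\zeta N/\sigma)\in[0,\bar p]$. We claim that
\begin{equation}\label{front}
\phi_N(\zeta)\longrightarrow\min\{0,\ \bar p\zeta-1\}.
\end{equation}
Lemma \ref{bounds}(i) gives $C(T,\zeta N/\sigma)\le K(e^{-N}+\zeta N)$, with $K$ independent of the varying parameters. Hence $\phi_N(\zeta)\le o(1)$ and $\phi_N(0+)\le-1+o(1)$. Together with $\phi_N'\le\bar p$, this is the upper bound in \eqref{front}.

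For the lower bound, Lemma \ref{bounds}(iii) gives $C\ge1/(1+T)$ for $\tau\le T$. Fix $S$, and apply Lemma \ref{bounds}(iv) with $\tau_0=T-S$ and $\bar c=1$. Since $\sigma<1$,
\[
C(T,\zeta N/\sigma)\ge2^{-1/b}e^{-S}\min\Big\{1,\ \frac{e^{A(S)\zeta N}}{1+e^N}\Big\}.
\]
Letting $N\to\infty$ and then $S\to\infty$ proves \eqref{front}.

Derivatives of convergent concave functions converge wherever the limit is differentiable. Choose $1/\bar p_1<\zeta<1/\bar p_2$ and $y=\zeta N/\sigma$. Then $p_1(T,y)\to0$ and $p_2(T,y)\to\bar p_2$, so $\pi_2-\pi_1\to\Delta$. As the sequence was arbitrary, (i) follows.

Step 2: The second investor in (ii). Choose $\delta>0$ so that $\delta_0=\frac12|\sigma|\nu(\bar p_1+\bar p_2)$. Then
\[
\mu_2=-\mu_1=\tfrac12|\sigma|\nu(\bar p_1-\bar p_2)>0 .
\]
Let $C_0\ge\mu_2$. In this step $K$ and $K'$ are independent of $\nu$, $C_0$ and $\tau$. For $n>0$, insert $\underline L=\log c+\sigma\bar p_2\chi(y-n)$ into the right side of \eqref{Leq}, with $\chi$ as in Proposition \ref{exist}. The result is at least $\mu_2-c-K(1+n)$, because $\frac12\beta^2\bar p_2\chi''+Q_2(\bar p_2\chi')$ is bounded and vanishes for $y\ge n+2$. If $c=\mu_2-K(1+n)$ is positive, then $\underline L$ is a subsolution which starts below $\log C_0$, and so $C_2(\tau,n)\ge c$. Since $n$ is arbitrary,
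\[
C_2(\tau,y)\ge\mu_2-K(1+y)\qquad\text{for all }\tau,y .
\]
By \eqref{peq}, $\partial_\tau p_2\le\Lop p_2-\mu_2p_2+K'(1+y)$. When $\mu_2\ge2K_0$, the function
\[
\Psi(y)=\frac{2K'}{\mu_2}\Big(1+y+\frac{\nu+\beta^2/2}{\mu_2}\Big)
\]
satisfies the reverse inequality. Lemma \ref{mp} gives $p_2\le\Psi$. For fixed $y$ this bound is $O(1/\nu)$, uniformly in $\tau$ and in $C_0\ge\mu_2$.

Step 3: The first investor in (ii). Fix a large $\nu$. By Lemma \ref{bounds}(i) and (ii),
\[
C_1(1+s,\cdot)\le(1+\delta_0)e^{\Lambda_1(s,0)},
\]
which tends to zero because $\mu_1<0$. By Lemma \ref{local}, $p_1(T,y)\to\bar p_1$ as $T\to\infty$, uniformly in $C_0$. Together with Step 2, this proves (ii).
\end{proof}

The reversal constructed in Theorem \ref{iff} when (H2) fails is also uniform in $C_0$. Thus (H1) and (H2) remain necessary for vanishing bequests if monotonicity is required for all $r$ and $\nu$. Also, the hypothesis of Theorem \ref{nobequest}(i) holds in any fixed market with $\rho<0$ when $\delta$ and $1-\psi>0$ are small.

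Finally, we evaluate \eqref{Delta} in two markets. The calibration of \cite{PZ} is
\[
m=5,\qquad\beta=0.25,\qquad\lambda=7/15,\qquad\rho=-0.5 .
\]
Here $|\rho|\beta\lambda<0.059$ and $\kappa+d>2\kappa>9.88$, so $\bar\pi<1.006\,\lambda/R$ for every $R>1$. Therefore $\Delta<0$ as soon as $R_2\ge1.006R_1$. By Theorems \ref{mono} and \ref{size}, the order of the stock weights found in \cite{PZ} for $R=1.4$, $1.5$ and $1.6$ holds for every common $\psi\ne1$ and all $\delta,\epsilon,T,y$. For $\psi<1$ it can fail between sufficiently close levels of robustness. The slight decrease of the stock weight with volatility reported there holds for every $\psi<1$, and becomes an increase for $\psi>1$, by Proposition \ref{shape}.

With a larger risk premium the effect can be substantial. Take
\[
m=3,\qquad\beta=0.5,\qquad\lambda=4,\qquad\rho=-0.7,
\]
so that (H2) holds, and let $R_1=4$ and $R_2=4.5$. Then $\lambda/R_1=1$ and $\bar\pi_2\approx1.115$. If $\psi>1$, the more robust investor always holds less stock. For each $\psi<1$ there are $\delta,\epsilon,T$ for which this investor's stock weight is higher by more than $11$ percentage points.

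\begin{Remark}
Our reversals are obtained by limiting arguments, with long horizons and with large bequests or high variance. We do not claim that they are typical. For a fixed market, a fixed $\psi$ with $\rho(1-\psi)<0$ and no bequest, our results do not in general decide whether a pair with $\Delta>0$ is ordered. The case $\gamma<1$ is not covered.
\end{Remark}

\begin{thebibliography}{99}

\bibitem{AHS} E. W. Anderson, L. P. Hansen and T. J. Sargent, A quartet of semigroups for model specification, robustness, prices of risk, and model detection, J. Eur. Econ. Assoc. 1 (2003), 68--123.

\bibitem{BL} E. Bayraktar and E. Lawless, Infinite horizon optimal consumption: intertemporal hedging under Epstein--Zin preferences, arXiv:2606.02945 (2026).

\bibitem{CV} G. Chacko and L. M. Viceira, Dynamic consumption and portfolio choice with stochastic volatility in incomplete markets, Rev. Financ. Stud. 18 (2005), 1369--1402.

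\bibitem{DE} D. Duffie and L. G. Epstein, Stochastic differential utility, Econometrica 60 (1992), 353--394.

\bibitem{FST} J. P. Flynn, L. D. W. Schmidt and A. A. Toda, Robust comparative statics for the elasticity of intertemporal substitution, arXiv:2201.10673 (2022).

\bibitem{Gollier} C. Gollier, Portfolio choices and asset prices: the comparative statics of ambiguity aversion, Rev. Econ. Stud. 78 (2011), 1329--1344.

\bibitem{GR} P. Guasoni and S. Robertson, Portfolios and risk premia for the long run, Ann. Appl. Probab. 22 (2012), 239--284.

\bibitem{Heston} S. L. Heston, A closed-form solution for options with stochastic volatility with applications to bond and currency options, Rev. Financ. Stud. 6 (1993), 327--343.

\bibitem{KSS2} H. Kraft, T. Seiferling and F. T. Seifried, Optimal consumption and investment with Epstein--Zin recursive utility, Finance Stoch. 21 (2017), 187--226.

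\bibitem{KSS} H. Kraft, F. T. Seifried and M. Steffensen, Consumption-portfolio optimization with recursive utility in incomplete markets, Finance Stoch. 17 (2013), 161--196.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'ceva, Linear and Quasi-linear Equations of Parabolic Type, American Mathematical Society, 1968.

\bibitem{Liu01} J. Liu, Dynamic choice and risk aversion, working paper, UCLA, 2001.

\bibitem{Liu07} J. Liu, Portfolio selection in stochastic environments, Rev. Financ. Stud. 20 (2007), 1--39.

\bibitem{Maenhout} P. J. Maenhout, Robust portfolio rules and asset pricing, Rev. Financ. Stud. 17 (2004), 951--983.

\bibitem{Merton} R. C. Merton, Optimum consumption and portfolio rules in a continuous-time model, J. Econ. Theory 3 (1971), 373--413.

\bibitem{Pao} C. V. Pao, Nonlinear Parabolic and Elliptic Equations, Plenum Press, 1992.

\bibitem{Pratt} J. W. Pratt, Risk aversion in the small and in the large, Econometrica 32 (1964), 122--136.

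\bibitem{PZ} J. Pu and Q. Zhang, Robust consumption portfolio optimization with stochastic differential utility, arXiv:2103.04688 (2021).

\bibitem{Skiadas} C. Skiadas, Robust control and recursive utility, Finance Stoch. 7 (2003), 475--489.

\bibitem{Tai} H. M. Tai, Consumption and investment in incomplete markets with Epstein--Zin preferences in infinite horizon, arXiv:2607.17557 (2026).

\bibitem{Xia} J. Xia, Risk aversion and portfolio selection in a continuous-time model, SIAM J. Control Optim. 49 (2011), 1916--1937.

\bibitem{Xing} H. Xing, Consumption-investment optimization with Epstein--Zin utility in incomplete markets, Finance Stoch. 21 (2017), 227--262.

\bibitem{Z} T. Zariphopoulou, A solution approach to valuation with unhedgeable risks, Finance Stoch. 5 (2001), 61--82.

\end{thebibliography}
\end{document}
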